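\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\bar{\theta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Bounds on the Valuation Distribution in Sequential English
Auctions with Arbitrarily Ordered Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{kkp} bound valuations in sequential English auctions when objects are
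sold in decreasing order of common value. This paper removes the ordering
requirement and obtains sharp bounds under the same behavioral assumptions.
Losing an auction excludes an explicit interval of valuations and nothing else.
Given the distribution of the price in an auction with independently drawn
bidders, the identified set of valuation distributions has a least element. A
monotone iteration computes it, along with the sharp upper bound and every
finite-dimensional projection of the set. The iteration links auctions to one
another, and it can recover the true distribution as the lower bound even when
the earlier theorem applies to no auction in the data. It also yields confidence
bands that are valid in finite samples. For a fixed cohort followed through the
sequence, we find the best lower bound implied by the opportunity-cost
restriction when common values weakly decrease, and we show that computing it is
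NP-hard for general orderings.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dealer who lets a car go at a wholesale auction may dislike the car or may be
waiting for a better deal later in the day. \citet{kkp} (hereafter KKP) show
that bids are informative despite this ambiguity. They keep the no-overbidding
assumption of \citet{ht} (hereafter HT) and require that a loser expect at least
as much from waiting as from winning now. Their Theorem~1 states that, if the
common values $\phi_k$ strictly decrease along the sequence, the private value
of a loser in period $k$ satisfies
\begin{equation}\label{eq:kkp}
\theta_i\le\frac{\text{winning bid}+\text{bid increment}}{\phi_k-\phi_{k+1}} .
\end{equation}
A refinement uses the next opening price, but it rests on a condition that
involves the unobserved $\theta_i$. Neither version covers an auction that is
followed by an equally good or better object. KKP also point out that the
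resulting bounds on the valuation distribution $F$ need not be sharp. What are
the best bounds that the two assumptions deliver when objects arrive in any
order?

We answer this question in three steps. First, we determine exactly what a loss
reveals (Theorem~\ref{thm:values}). It excludes an observable open interval of
valuations, which we call the \emph{gap} of the auction. Bidders with values
below the gap would rather buy a lesser object or nothing, and bidders with
values above it may be waiting for a better one. With decreasing common values
the gap is a half-line, and both bounds of KKP follow. This step is elementary.

Second, and mainly, we turn gaps into sharp bounds on $F$
(Theorem~\ref{thm:sharp}). We use the data on which the lower bound of KKP is
based: the price, the number of bidders, and the characteristics of the objects.
The identified set is described by infinitely many nonlinear inequalities. We
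show that each of them bounds one value of $F$ from below by a nondecreasing
function of other values of $F$. The set therefore has a least element, which a
monotone iteration reaches. This lower bound is itself a distribution that
rationalizes the data. The same iteration gives the sharp upper bound and the
joint identified set of any finite collection of values of $F$. In a sample,
one pass through the inequalities computes the lower bound
(Proposition~\ref{prop:sweep}), and the method gives a consistent uniform
confidence band (Proposition~\ref{prop:band}).

Third, we follow a fixed cohort, from which winners exit, through the whole
sequence. We give a bound that holds for every ordering and is best possible
under the opportunity-cost restriction when common values weakly decrease
(Theorem~\ref{thm:cohort}). For general orderings, the sharp bound from the
joint distribution of prices is NP-hard to compute, already with five objects
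and six bidders (Proposition~\ref{prop:hard}). One case remains open. When
losing bids are also observed and both assumptions are imposed, our bounds are
valid, but we do not claim that they are sharp.

The paper draws on two literatures. In the econometrics of English auctions,
\citet{cr15,cr17b} characterize the sharp identified set of the static HT model
and show that it refines the HT bounds. Lemma~5 of KKP gives a characterization
of the same kind for sequential auctions. It is built on \eqref{eq:kkp} and omits
the periods in which the common value does not fall. These results say when a
candidate $F$ is admissible, and they leave the optimization over admissible $F$
to be done. Theorem~\ref{thm:sharp} solves that problem nonparametrically for
price data, and to our knowledge the solution is new in the static model too.
\citet{zincenko} also works with prices, but in a static model in which the
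price reveals the second-highest valuation.

Our tools come from the literature on incomplete models and from order theory.
We use the theorem of \citet{artstein}, and the reduction of his inequalities to
connected sets is a known device \citep{gh,cr17a}. That monotone constraints have
a least solution goes back to \citet{tarski}, and \citet{jc} exploit the same
structure in constraint satisfaction. Our contribution is to find this structure
in the auction model. The comparison of a sure payoff with the best case from
waiting is in the spirit of \citet{li}.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} contains the
identification results, and Section~\ref{sec:est} treats estimation and
inference. Section~\ref{sec:ex} works through two examples, and
Section~\ref{sec:concl} concludes. Proofs are collected in the appendix.

\section{The Incomplete Sequential Auction Model}\label{sec:model}

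The model is that of KKP. One object is offered by ascending auction in each
period $k=1,\dots,K$. Bidders have unit demand and leave when they win. Bidder
$i$ values object $k$ at $\phi_k\theta_i$. The common value $\phi_k>0$ is
treated as known.\footnote{KKP recover $\phi_k$ by hedonic regression, using an
independence restriction on normalized bids. We take the result of that step as
given and do not impose the restriction.} The private values $\theta_i$ are
i.i.d.\ with distribution $F^0$ on $\Theta=[\lo,\hi]\subset[0,\infty)$, and
atoms are allowed. We write $\mu_F$ for the measure with distribution function
$F$, $F(x-)$ for a left limit, and $\theta^{j:n}$ for the $j$th highest of $n$
values.

The bid increment is $\Delta\ge0$ and the opening price is $p_k\ge0$. As in KKP,
the smallest possible payment is $m_k=p_k+\Delta$. Let $b_{i,k}$ be the highest
bid of bidder $i$ in period $k$, or zero if she places none. The \emph{outcome}
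$Y_k$ is the winning bid if the object sells, and $Y_k=-1$ if nobody bids. A
non-winner could have taken the lead at the price
\[
q_k=Y_k+\Delta\ \text{ if the object sells},\qquad q_k=m_k\ \text{ otherwise}.
\]

\begin{assumption}\label{a1}
$b_{i,k}\le\phi_k\theta_i$ for all $i$ and $k$.
\end{assumption}

\begin{assumption}\label{a2}
If bidder $i$ is present in period $k$ and does not win it, then
$\phi_k\theta_i-q_k\le W_{i,k}$.
\end{assumption}

\noindent Here $W_{i,k}$ is her expected payoff from the remaining periods,
\begin{equation}\label{eq:W}
W_{i,k}=\sum_{t=k+1}^K\tau_t\,\rho_t\prod_{s=k+1}^{t-1}(1-\rho_s)\,
\big(\phi_t\theta_i-\bar y_t\big).
\end{equation}
In \eqref{eq:W}, $\tau_t\in[0,1]$ is the probability she attaches to object $t$
being offered, $\rho_t\in[0,1]$ is her probability of winning it, and
$\bar y_t\ge m_t$ is her expected payment if she does. These beliefs are otherwise
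unrestricted and may vary with the bidder, the period and the history.

\section{Identification of the Valuation Distribution}\label{sec:id}

\subsection{Bounds on Bidder Valuations}

Take two periods with $\phi_1=1$, $\phi_2=2$, $m_2=10$ and $q_1=4$. A
first-period loser can expect at most $\max\{0,2\theta_i-10\}$ from waiting, so
$\theta_i-4\le\max\{0,2\theta_i-10\}$. This means that $\theta_i\le4$ or
$\theta_i\ge6$. The loss gives neither an upper nor a lower bound, yet it
excludes the interval $(4,6)$.

In general, represent the option of never buying by $\phi_{K+1}=m_{K+1}=0$.

\begin{lemma}[Largest expected future payoff]\label{lem:W}
The maximum of $W_{i,k}$ over all beliefs is
$\max_{k<t\le K+1}(\phi_t\theta_i-m_t)$.
\end{lemma}

The lowest willingness to pay that any belief can justify is thus the concave
function
\[
\psi_k(\theta)=\min_{k<t\le K+1}\{(\phi_k-\phi_t)\theta+m_t\}\ \le\ \phi_k\theta .
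\]
For $q\ge0$, with $t$ ranging over $k<t\le K+1$ and $\min\emptyset=\infty$, put
\begin{equation}\label{eq:hg}
h_k(q)=\max_{t:\,\phi_t<\phi_k}\frac{q-m_t}{\phi_k-\phi_t},\qquad
g_k(q)=\min_{t:\,\phi_t>\phi_k}\frac{m_t-q}{\phi_t-\phi_k}.
\end{equation}
If some $t>k$ has $\phi_t=\phi_k$ and $m_t\le q$, set $g_k(q)=-\infty$ instead.
Solving the linear inequalities one at a time gives
\begin{equation}\label{eq:level}
\psi_k(\theta)>q\iff h_k(q)<\theta<g_k(q).
\end{equation}
The \emph{gap} of period $k$ is $E_k=\Theta\cap(h_k(q_k),g_k(q_k))$. It may be
empty.

\begin{theorem}[Sharp bounds on valuations]\label{thm:values}
Let the common values and opening prices be arbitrary.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a2}, every non-winner in period $k$ has
$\theta_i\notin E_k$.
\item[(b)] Fix a complete record of bids and winners. Values
$\theta_i\in\Theta$ satisfy Assumption~\ref{a2} for some beliefs if and only if
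each $\theta_i$ lies outside the gaps of all the periods that $i$ lost. They also
satisfy Assumption~\ref{a1} if and only if, in addition,
$\theta_i\ge\max_kb_{i,k}/\phi_k$ for all $i$.
\item[(c)] Suppose that $k<K$, that $\phi_k>\dots>\phi_K$, and that object $k$
sells. Then (a) gives
\[
\theta_i\le h_k(q_k)\le\frac{Y_k+\Delta}{\phi_k-\phi_{k+1}},
\]
and the second inequality is strict when $q_k$ and $m_{k+1}$ are positive. If
$t=k+1$ attains the maximum in Lemma~\ref{lem:W}, then (a) also gives
$\theta_i\le(Y_k-p_{k+1})/(\phi_k-\phi_{k+1})$.
\end{enumerate}
\end{theorem}

Part (c) contains both bounds in Theorem~1 of KKP, because their recursive
dominance condition implies that $t=k+1$ attains the maximum. For an
illustration, let $(\phi_1,\phi_2,\phi_3)=(1,0.9,0.5)$, $\Delta=0$,
$(p_2,p_3)=(2,0)$ and $Y_1=2.1$. The bound \eqref{eq:kkp} is $21$, while the
sharp bound is $h_1(q_1)=4.2$. The refined statistic of KKP equals $1$, so it
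cannot be used here without their condition on $\theta_i$.

\subsection{Sharp Bounds on the Valuation Distribution}\label{sec:sharp}

An observation is now a pair $(X,Y)$ from one auction, and we drop the index
$k$. The vector $X$ contains the number $n\ge2$ of bidders present, the auction
rules, $(\phi_t,m_t)$ for the current and later objects, and any other
covariates. Given $X$, the $n$ values are i.i.d.\ $F^0$. This is the sampling
scheme behind the distribution bounds and estimators of KKP. It describes the
first period of a sequence, and any period whose bidders are drawn
afresh.\footnote{When the opening price binds, KKP count only the bidders above
it and target a truncated distribution. We count all bidders present, allow for
no sale, and target $F^0$. Comparisons with their bound are for the same $n$.}
Let $G_X$ be the conditional law of $Y$.

Some formats limit jump bidding. To cover them, let $X$ include a number
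$J\in[\Delta,\infty]$ for which the following holds.

\begin{condition}[Size of the last raise]\label{c1}
If $Y>m+J$, then some non-winner bid at least $Y-J$.
\end{condition}

\noindent With $J=\infty$ the condition is vacuous, and the assumptions are just
those of KKP. A price clock has $J=\Delta$. The \emph{identified set} $\cF$
consists of the distributions $F$ on $\Theta$ for which values drawn i.i.d.\
from $F$ given $X$, together with some bids and beliefs satisfying
Assumptions~\ref{a1}--\ref{a2} and Condition~\ref{c1}, reproduce the law of
$(X,Y)$.

Let $\psi^{j:n}$ be the $j$th highest of $\psi(\theta_1),\dots,\psi(\theta_n)$,
and define
\begin{align*}
L&=\begin{cases}-1&\text{if }\psi^{1:n}\le m,\\
\max\{m,\psi^{2:n}-\Delta\}&\text{otherwise,}\end{cases}\\
R&=\begin{cases}-1&\text{if }\phi\theta^{1:n}<m,\\
\min\big\{\phi\theta^{1:n},\ \max\{m,\phi\theta^{2:n}\}+J\big\}&\text{otherwise.}
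\end{cases}
\end{align*}

\begin{lemma}[Feasible outcomes]\label{lem:outcomes}
We have $L\le R$. Given the values, an outcome $y\in\{-1\}\cup[m,\infty)$ is
possible under Assumptions~\ref{a1}--\ref{a2} and Condition~\ref{c1} if and only
if $L\le y\le R$. It is possible under Assumption~\ref{a2} alone if and only if
$L\le y$.
\end{lemma}

We next express the probability that $[L,R]$ lies in an interval $I=(a,a')$,
where $a'>-1$. Set
\[
(h_I,g_I,r_I)=\begin{cases}
(-1,\ \infty,\ 2)&\text{if }a<-1,\\
(h(m),\ g(m),\ 1)&\text{if }-1\le a<m,\\
(h(a+\Delta),\ g(a+\Delta),\ 2)&\text{if }a\ge m.
\end{cases}
\]
Let $\cD$ be the set of distribution functions on $[-1,\hi]$, and let
$\cD_0\subset\cD$ be those on $\Theta$. Mass below $\lo$ will signal that a
candidate is infeasible. For $H\in\cD$ put
\[
w=H(g_I-),\qquad v_1=H\Big(\frac{\max\{a',m\}}{\phi}-\Big),\qquad
v_2=\begin{cases}H\big(\frac{a'-J}{\phi}-\big)&\text{if }a'>m+J,\\
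0&\text{otherwise.}\end{cases}
\]
With $U_1,\dots,U_n$ independent and uniform on $(0,1)$, define
\begin{equation}\label{eq:Pi}
\Pi_I(u;H)=\Pr\Big[\#\{i:u<U_i\le w\}\ge r_I,\ \text{ and }\
U^{1:n}\le v_1\text{ or }U^{2:n}\le v_2\Big].
\end{equation}
This is a piecewise polynomial. For example, if $J=\infty$ and $r_I=2$, it equals
$v_1^n-(v_1-\beta)^n-n\beta(v_1-\beta)^{n-1}$ with
$\beta=(\min\{v_1,w\}-u)^+$. The restrictions on $F$ will be
\begin{equation}\label{eq:system}
\Pi_I\big(F(h_I);F\big)\le G_X(I)\quad\text{a.s., for every $I$ with rational
endpoints.}
\end{equation}

The key observation is that $\Pi_I$ falls with its first argument and rises with
$H$. So \eqref{eq:system} says that $F(h_I)\ge\Lambda_I(F)$, where
\[
\Lambda_I(H)=\min\{u\in[0,1]:\Pi_I(u;H)\le G_X(I)\}
\]
is nondecreasing in $H$. Any lower bound $H$ on $F$ therefore produces another
one,
\begin{equation}\label{eq:S}
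(\cS H)(x)=\max\Big\{H(x),\ \lim_{x'\downarrow x}\ \sup_I\ \esssup_X\
\Lambda_I(H)\,\one\{h_I\le x'\}\Big\},
\end{equation}
where $I$ runs over the intervals in \eqref{eq:system}. The iterates $\cS^jH$
increase with $j$, and we write $\cS^\infty H$ for their weak limit. The trivial
lower bound is $H_0(x)=\one\{x\ge\hi\}$.

\begin{theorem}[Sharp bounds on the distribution]\label{thm:sharp}
Let the common values and opening prices be arbitrary.
\begin{enumerate}
\item[(a)] $\cF$ is the set of $F\in\cD_0$ that satisfy \eqref{eq:system}.
\item[(b)] Let $F_*=\cS^\infty H_0$. The set $\cF$ is nonempty if and only if
$F_*\in\cD_0$. In that case $F_*\in\cF$, and $F_*\le F$ for every $F\in\cF$.
\item[(c)] Let $x_1,\dots,x_d\in\Theta$ and $u_1,\dots,u_d\in[0,1]$, and put
$H(x)=\max\{H_0(x),\max_ju_j\one\{x\ge x_j\}\}$. Some $F\in\cF$ has
$F(x_j)=u_j$ for all $j$ if and only if $\cS^\infty H\in\cD_0$ and
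$(\cS^\infty H)(x_j)=u_j$ for all $j$.
\item[(d)] If $\cF$ is nonempty and $x\in\Theta$, then
$F^*(x)=\max_{F\in\cF}F(x)$ exists. It is the largest $u\in[0,1]$ for which
$\cS^\infty\max\{H_0,u\one\{\cdot\ge x\}\}\in\cD_0$.
\end{enumerate}
\end{theorem}

Because $F_*$ rationalizes the data, every valid lower bound computed from the
law of $(X,Y)$ lies weakly below it. This includes the lower bounds of KKP and, in
terminal periods, that of HT. The single distribution $F_*$ also attains the
sharp upper bound on every functional that increases with first-order stochastic
dominance. Expected order statistics, which underlie the revenue counterfactuals
of KKP, are examples.

Under Assumption~\ref{a2} alone, which is the behavioral hypothesis of Theorem~1
of KKP, there is a closed form. For $a\ge-1$ and $I=(a,\infty)$, give the
interval $(h_I,g_I)$ the \emph{cost} $\kappa\in[0,1]$ that solves
$\Pr[\Bin(n,\kappa)\ge r_I]=G_X(I)$. There is one such interval for each $a$ and
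each value of $X$.

\begin{corollary}[Covering formula]\label{cor:cover}
Let $X$ be discrete, and impose only Assumption~\ref{a2}. The identified set
consists of the $F\in\cD_0$ that give each of these intervals a mass no greater
than its cost. Observing the ordered losing bids does not shrink it. If it is
nonempty, it has a least element $F_\circ$, and
\[
1-F_\circ(x-)=\min\Big\{1,\ \inf\sum_j\kappa_j\Big\},
\]
where the infimum is over finite families of these intervals that cover
$\Theta\cap[x,\infty)$.
\end{corollary}

Order-statistic inversion, as in HT and KKP, corresponds to a cover by one
half-line. The sharp bound may use many bounded intervals, each from a different
kind of auction.

\begin{remark}[Losing bids]
Under Assumption~\ref{a1}, losing bids give further upper bounds $F\le F_U$, such
as the order-statistic and panel bounds of KKP. Theorem~\ref{thm:sharp}(b)--(d)
and its proof apply to $\{F\in\cF:F\le F_U\}$ once $\cD_0$ is replaced by
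$\{F\in\cD_0:F\le F_U\}$ and the maxima in (d) are replaced by suprema. This set
contains the identified set based on all bids, and it may be larger.
\end{remark}

\subsection{Bounds for a Fixed Cohort}\label{sec:cohort}

Now suppose that $N>K$ bidders enter in period 1, nobody enters later, and the
bid record of the whole sequence is observed. Here $X$ describes the market, and
the $N$ values are i.i.d.\ $F^0$ given $X$. Bidders can be tracked across
periods, but their labels are assigned at random within each market.

For a nonempty interval $A\subset\Theta$, let $k$ be the first period with
$A\subset E_1\cup\dots\cup E_k$, and let $M(A)$ be the number of objects sold in
periods $1,\dots,k$. If there is no such period, let $M(A)=N$. Define
\[
\kappa(A)=\max\big\{u\in[0,1]:\ \Pr[\Bin(N,u)>j]\le\Pr[M(A)>j\mid X]
\text{ a.s.\ for all }j\big\}.
\]

\begin{theorem}[Fixed cohort]\label{thm:cohort}
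Suppose that Assumption~\ref{a2} holds.
\begin{enumerate}
\item[(a)] For any ordering of the objects, $\mu_{F^0}(A)\le\kappa(A)$.
\item[(b)] If $\phi_1\ge\dots\ge\phi_K$ a.s.\ and $x\in[\lo,\hi)$, then the
infimum of $F(x)$ over all $F$ consistent with Assumption~\ref{a2} and the law of
the bid record is $1-\lim_{x'\downarrow x}\kappa([x',\hi])$.
\end{enumerate}
\end{theorem}

Remark~2 of KKP corrects for the exit of winners by shifting ranks one period at
a time. Theorem~\ref{thm:cohort} uses the same counting idea, but it accumulates
the gaps of all earlier periods. By part (b), nothing more can be gained from
Assumption~\ref{a2} when common values weakly decrease. For other orderings the
bounds in (a) can be added over a cover, as in Corollary~\ref{cor:cover}. No
polynomial-time method gives the sharp bound in general, unless P${}={}$NP.

\begin{prop}[Hardness for general orderings]\label{prop:hard}
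Let $K=5$ and $N=6$. Given $\Theta$, a point $x$, and a finitely supported law of
$X$ and the bid record, all with rational entries, it is NP-hard to compute the
sharp lower bound on $F(x)$. This holds under Assumption~\ref{a2} alone and under
Assumptions~\ref{a1}--\ref{a2}.
\end{prop}

\section{Estimation and Inference}\label{sec:est}

We return to the setting of Section~\ref{sec:sharp}. When the data have finite
support, as an empirical distribution does, the iteration reduces to a single
pass.

\begin{prop}[One-pass computation]\label{prop:sweep}
Let $(X,Y)$ have finite support. Suppose that, for each value of $X$, either
$J=\infty$ or the object always sells. List all pairs $(X,I)$ in which $I=(a,a')$
has endpoints in $\{-2,\infty\}\cup\operatorname{supp}G_X$ and $a'>-1$, in order
of decreasing $h_I$. Starting from $H\in\cD$, go through the list once, each time
replacing the current $H$ by
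\[
\max\{H,\ \Lambda_I(H)\one\{\cdot\ge h_I\}\}.
\]
Theorem~\ref{thm:sharp}(b)--(d) holds with the result in place of
$\cS^\infty H$.
\end{prop}

With $T$ auctions, the lower bound thus takes $O(T^2)$ monotone equations in one
unknown. The upper bound at a point follows by bisection on $u$.

For inference, suppose that the $T$ auctions are i.i.d.\ and that $X$ takes $d$
values. Let $T_z$ be the number of auctions with $X=z$, and let $\hat G_z$ be the
empirical law of their outcomes. Let $\hat\cF$ be the set of $F\in\cD_0$ that
satisfy \eqref{eq:system}, in every cell with $T_z>0$, when $G_z(I)$ is replaced
by
\[
\hat G_z(I)+2\varepsilon_z,\qquad
\varepsilon_z=\sqrt{\log(2d/\alpha)/(2T_z)} .
\]
The proofs of Theorem~\ref{thm:sharp}(b)--(d) and Proposition~\ref{prop:sweep}
apply unchanged to this system. They give the envelopes $\hat F_*$ and
$\hat F^*$ of $\hat\cF$.

\begin{prop}[Coverage and consistency]\label{prop:band}
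Suppose that $\cF$ is nonempty.
\begin{enumerate}
\item[(i)] For every $T$, with probability at least $1-\alpha$, we have
$\hat F_*(x)\le F(x)\le\hat F^*(x)$ for all $F\in\cF$ and all $x\in\Theta$.
\item[(ii)] If $\alpha=\alpha_T\to0$ and $\log(1/\alpha_T)/T\to0$, then
$\hat F_*(x)\to F_*(x)$ in probability at each continuity point of $F_*$, and
$\hat F^*(x)\to F^*(x)$ in probability at each $x\in\Theta$.
\end{enumerate}
\end{prop}

\section{Examples}\label{sec:ex}

\subsection{Increasing Common Values}

Let $F^0$ be any continuous distribution on $\Theta=[0,1]$, and fix
$\delta\in(0,1)$. Take $K=2$, $\Delta=0$, $(\phi_1,\phi_2)=(1,2)$ and
$(m_1,m_2)=(z,2z+\delta)$, where $z$ is uniform on $[0,1]$ across markets. Only
first-period outcomes are observed. Suppose that each bidder in fact bids up to
$\psi_1(\theta_i)$, although the econometrician does not know this.

Since $\phi_1<\phi_2$, Theorem~1 of KKP applies to none of these auctions, and
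neither does the variant in their Remark~1. By \eqref{eq:hg}, however, the first
object goes unsold exactly when no value lies in $(z,z+\delta)$, up to a null
event. The inequality for $I=(-1,\infty)$ gives, for every $F\in\cF$ and almost
every $z$,
\[
F(z)\ge F\big((z+\delta)-\big)-\big[F^0(z+\delta)-F^0(z)\big].
\]
If $F\ge F^0$ on $(y,\infty)$, this inequality and right-continuity give
$F\ge F^0$ on $(y-\delta,\infty)$. Starting from $y=1$, we conclude that
$F_*=F^0$. The sharp lower bound is the true distribution, even though no gap is
longer than $\delta$.

\subsection{No Overbidding Can Raise the Lower Bound}

In HT and KKP, Assumption~\ref{a1} enters only the upper bound on $F$. It also
matters for the sharp lower bound. Let $K=1$, $n=2$, $\phi=1$, $m=\Delta=0$,
$J=\infty$ and $\Theta=[0,3]$, and let $F^0$ put mass $1/2$ on each of $1$ and
$3$. There are two observable groups of auctions. When the two values agree, the
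price equals that value. When they differ, the price is $3$ in the first group
and $2$ in the second.

In both groups $\Pr(Y\le1)=1/4$, so order-statistic inversion gives
$F(1)\ge1-\sqrt3/2\approx0.13$. Now use \eqref{eq:system}. In the second group,
$I=(2,\infty)$ gives $(1-F(2))^2\le1/4$. In the first group, $I=(1,3)$ gives
$(F(3-)-F(1))^2\le0$. Hence $F(1)=F(3-)\ge F(2)\ge1/2$, and $F_*(1)$ equals the
true value $1/2$.

\section{Conclusion}\label{sec:concl}

The opportunity-cost restriction of KKP has identifying power without any
ordering of the objects. Each loss excludes an interval of values, and the
inequalities that prices place on $F$ have a least solution that can be computed
directly. Two questions remain. One is whether sharp bounds stay tractable when
losing bids are used under both assumptions. The other is how to allow for
continuous covariates and estimated common values in the confidence bands.

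\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The weights $\tau_t\rho_t\prod_s(1-\rho_s)$ in \eqref{eq:W} are nonnegative and
sum to at most one. Give the remaining weight to $t=K+1$, whose payoff is zero.
Since $\bar y_t\ge m_t$, $W_{i,k}$ is at most an average of the numbers
$\phi_t\theta_i-m_t$. To attain their maximum, let $t^*$ be a maximizer and set
$\rho_t=0$ for $t\ne t^*$. If $t^*\le K$, also set $\tau_{t^*}=\rho_{t^*}=1$ and
$\bar y_{t^*}=m_{t^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
By Lemma~\ref{lem:W}, the inequality $\phi_k\theta_i-q_k\le W_{i,k}$ holds for
some belief if and only if $\psi_k(\theta_i)\le q_k$. By \eqref{eq:level}, this
means $\theta_i\notin E_k$. Beliefs can be chosen separately for each bidder and
period, and Assumption~\ref{a1} does not involve them. This proves (a) and (b).

In (c) we have $g_k=\infty$, so $\theta_i\le h_k(q_k)$. For each $t>k$,
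\[
\frac{q_k-m_t}{\phi_k-\phi_t}\le\frac{q_k}{\phi_k-\phi_t}
\le\frac{q_k}{\phi_k-\phi_{k+1}} .
\]
The first inequality is strict for $t=k+1$ if $m_{k+1}>0$, and the second is
strict for $t>k+1$ if $q_k>0$. If $t=k+1$ attains the maximum in
Lemma~\ref{lem:W}, then $\psi_k(\theta_i)\le q_k$ reads
$(\phi_k-\phi_{k+1})\theta_i\le q_k-m_{k+1}=Y_k-p_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outcomes}]
Recall that $\psi(\theta)\le\phi\theta$. If $L\ne-1$, then $\phi\theta^{1:n}>m$,
so $R\ge\max\{m,\phi\theta^{2:n}\}\ge L$. If $L=-1$, then $L\le R$ trivially. By
Theorem~\ref{thm:values}, $y=-1$ is possible if and only if $\psi^{1:n}\le m$,
that is, $L=-1$.

Let $y\ge m$. Then $L\le y$ if and only if $\psi^{2:n}\le y+\Delta$. This
inequality is necessary, because only the winner can have
$\psi(\theta_i)>y+\Delta$. Assumption~\ref{a1} gives $y\le\phi\theta^{1:n}$.
Together with Condition~\ref{c1}, it gives $y\le m+J$ or
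$y-J\le\phi\theta^{2:n}$. Hence $y\le R$ is also necessary.

Conversely, let $L\le y$. At most one bidder has $\psi(\theta_i)>y+\Delta$. If
there is one, make her the winner. Otherwise choose a bidder with the highest
value. By Theorem~\ref{thm:values}(b), Assumption~\ref{a2} then holds for
suitable beliefs. Suppose also that $y\le R$. In both cases the winner has
$\phi\theta_i\ge y$. If $y\le m+J$, let her bid of $y$ be the only bid. If
$y>m+J$, then $\phi\theta^{2:n}\ge y-J>m$, so some non-winner can bid $y-J$
without exceeding her valuation, after which the winner bids $y$.
Assumption~\ref{a1} and Condition~\ref{c1} hold in either case.
\end{proof}

We use the following fact several times.

\begin{lemma}\label{lem:limit}
If $H_j\to H$ and $H_j'\to H$ weakly in $\cD$, then for every $I$ and $X$,
\[
\Pi_I(H(h_I);H)\le\liminf_j\Pi_I(H_j'(h_I);H_j).
\]
\end{lemma}

\begin{proof}
By the portmanteau theorem, $H(h_I)\ge\limsup_jH_j'(h_I)$, and
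$H(y-)\le\liminf_jH_j(y-)$ for all $y$. The probability \eqref{eq:Pi} is
continuous in $(u,w,v_1,v_2)$, nonincreasing in $u$, and nondecreasing in
$w,v_1,v_2$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part (a).} We use the theorem of \citet{artstein} in the following form. A
nonempty random compact set $C\subset\mathbb R$ and a random variable $Y$ with
law $G$ can be coupled so that $Y\in C$ a.s.\ if and only if
$\Pr(C\subset O)\le G(O)$ for every open set $O$.

Fix $X$ and $F\in\cD_0$, and take $C=[L,R]$. An open set is a countable disjoint
union of open intervals, and the connected set $C$ lies in it exactly when it
lies in one of them. So it suffices to check open intervals. Every open interval
is an increasing union of intervals with rational endpoints, and $C$ is compact,
so rational endpoints suffice. Intervals with $a'\le-1$ never contain $C$.

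Let $I=(a,a')$ with $a'>-1$. By \eqref{eq:level} and the definition of $L$, we
have $L>a$ if and only if at least $r_I$ values lie in $(h_I,g_I)$. By the
definition of $R$, we have $R<a'$ if and only if either
$\phi\theta^{1:n}<\max\{a',m\}$, or $a'>m+J$ and $\phi\theta^{2:n}<a'-J$. Write
$\theta_i=F^{-1}(U_i)$. Up to null events, $\theta_i>y$ means $U_i>F(y)$, and
$\theta_i<y$ means $U_i\le F(y-)$. Hence
\begin{equation}\label{eq:contain}
\Pr\big([L,R]\subset I\mid X\big)=\Pi_I(F(h_I);F).
\end{equation}

If $F\in\cF$, then $Y\in[L,R]$ by Lemma~\ref{lem:outcomes}, and
\eqref{eq:system} follows. Conversely, suppose that \eqref{eq:system} holds. For
almost every $X$ there is then a joint law of $(\theta_1,\dots,\theta_n,Y)$ with
the right marginals and $Y\in[L,R]$. These requirements define a Borel set of
pairs consisting of $X$ and a joint law. By the Jankov--von Neumann theorem
\citep[Theorem~18.1]{kechris}, a Borel set has a universally measurable selection
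on its projection. The joint law can therefore be chosen measurably in $X$ off a
null set. Lemma~\ref{lem:outcomes} supplies the bids and beliefs, so $F\in\cF$.

\emph{The least solution above $H$.} Call $F\in\cD$ a \emph{solution} if it
satisfies \eqref{eq:system}. We claim that, for every $H\in\cD$, $\cS^\infty H$
is the least solution that is at least $H$.

The function $\Pi_I(\cdot;H)$ is continuous and nonincreasing, and it vanishes at
$1$. So $\Lambda_I(H)$ is well defined, and $\Pi_I(u;H)\le G_X(I)$ if and only if
$u\ge\Lambda_I(H)$. The function $\cS H$ is nondecreasing and right-continuous,
and it vanishes below $-1$ because $h_I\ge-1$. Thus $\cS$ maps $\cD$ into $\cD$.
It is monotone because $\Lambda_I$ is.

Let $F\ge H$ be a solution. Then $\Lambda_I(F)\one\{h_I\le x'\}\le F(x')$ a.s.,
so $\cS F=F$ by right-continuity. By monotonicity $\cS^jH\le F$ for all $j$, and
hence $\cS^\infty H\le F$.

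It remains to show that $\cS^\infty H$ is a solution. Off a single null set, the
quantity $\Lambda_I(H)\one\{h_I\le x'\}$ is at most its essential supremum for
all $I$ in \eqref{eq:system} and all rational $x'$. Letting $x'\downarrow h_I$
gives $\Lambda_I(H)\le(\cS H)(h_I)$ a.s. Applied to $\cS^jH$, this gives
\[
\Pi_I\big((\cS^{j+1}H)(h_I);\ \cS^jH\big)\le G_X(I)\quad\text{a.s., for all $j$.}
\]
Lemma~\ref{lem:limit} now proves the claim.

\emph{Parts (b)--(d).} An element of $\cD$ that lies below an element of $\cD_0$
belongs to $\cD_0$. By (a) and the claim, some $F\in\cF$ satisfies $F\ge H$ if
and only if $\cS^\infty H\in\cD_0$. In that case $\cS^\infty H$ is the least such
$F$. Taking $H=H_0$ proves (b).

For (c), suppose that $F\in\cF$ has $F(x_j)=u_j$ for all $j$. Then
$H\le\cS^\infty H\le F$, so $\cS^\infty H\in\cD_0$ and
$(\cS^\infty H)(x_j)=u_j$. For the converse, take $F=\cS^\infty H$.

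For (d), $\cD_0$ is weakly compact, and $\cF$ is closed in it by
Lemma~\ref{lem:limit}. The map $F\mapsto F(x)$ is upper semicontinuous, so it
attains its maximum on $\cF$. Finally, $F(x)\ge u$ is equivalent to
$F\ge\max\{H_0,u\one\{\cdot\ge x\}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
By Lemma~\ref{lem:outcomes}, $F$ is admissible if and only if, for each $X$, $L$
and $Y$ can be coupled with $L\le Y$. This holds if and only if
$\Pr(L>a\mid X)\le G_X((a,\infty))$ for all $a\ge-1$. The left side is
$\Pr[\Bin(n,\mu_F((h_I,g_I)))\ge r_I]$, so the condition is
$\mu_F((h_I,g_I))\le\kappa$. Assumption~\ref{a2} does not involve the losing
bids, so they can be drawn from their observed law given $(X,Y)$.

Let $c(x)$ be the right side of the formula, with $c(x)=0$ for $x>\hi$. Every
admissible $F$ has $1-F(x-)\le c(x)$ by subadditivity. In particular $c(x)=1$ for
$x\le\lo$. The function $c$ is nonincreasing. It is also left-continuous, because
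an open cover of $\Theta\cap[x,\infty)$ covers $\Theta\cap[x-\epsilon,\infty)$
for small $\epsilon>0$. So $c(x)=1-F_\circ(x-)$ for some $F_\circ\in\cD_0$, and
$F_\circ$ lies below every admissible $F$.

Let $(h,g)$ be a nonempty interval with cost $\kappa$. Adding it to a cover of
$\Theta\cap[g,\infty)$ shows that $c(x)\le\kappa+c(g)$ for all $x>h$. Hence
$\mu_{F_\circ}((h,g))=\lim_{x\downarrow h}c(x)-c(g)\le\kappa$, and $F_\circ$ is
admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cohort}]
\emph{Part (a).} A bidder who has not won by the end of period $k$ has lost
periods $1,\dots,k$, so her value lies outside $E_1\cup\dots\cup E_k$. Hence at
most $M(A)$ values lie in $A$. Given $X$, the number of values in $A$ is
$\Bin(N,\mu_{F^0}(A))$, and (a) follows.

\emph{Part (b).} Both $M(A)$ and $\kappa(A)$ are nondecreasing in $A$, so the
limit exists. Apply (a) to $A=[x',\hi]$ and let $x'\downarrow x$. This shows that
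every consistent $F$ satisfies the bound.

For sharpness, fix $x'\in(x,\hi]$ and put $A=[x',\hi]$. Let $F'$ place mass
$\kappa(A)$ at $x'$ and the rest at $\lo$. Since $F'(x)=1-\kappa(A)$, it suffices
to show that $F'$ is consistent with the data.

Because common values weakly decrease, each gap is empty or an upper interval of
$\Theta$. This has two consequences. First, some bidder never wins, and her true
value lies in no gap, so $\lo$ lies in no gap a.s. Second, the first period $k$
with $A\subset E_1\cup\dots\cup E_k$ is the first period with $x'\in E_k$. Call
the winners of periods $1,\dots,k$ \emph{eligible}, and call everyone eligible if
there is no such period. There are $M(A)$ eligible bidders, and none of them lost
a period whose gap contains $x'$.

By the definition of $\kappa(A)$, quantile coupling gives a random variable
$B\le M(A)$ that is $\Bin(N,\kappa(A))$ given $X$ and depends on the record only
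through $(X,M(A))$. Give the value $x'$ to $B$ eligible bidders chosen uniformly
at random, and give $\lo$ to all others. Given $X$, the set of bidders with value
$x'$ has binomial size and a law that is invariant under relabeling. The values
are therefore i.i.d.\ $F'$. By Theorem~\ref{thm:values}(b), they satisfy
Assumption~\ref{a2} for suitable beliefs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Computing the independence number of a graph is NP-hard \citep{karp}. Given a
graph on $\{1,\dots,V\}$, put $D=V+1$, $\Delta=5D$, $\lo=9D$,
$\hi=\lo+V+\frac12$ and $\epsilon=1/(12V)$. We describe values by
$\xi=\theta-\lo$, and we write $A_j=(j-\frac12,j+\frac12)$ in this coordinate.

\emph{Markets.} Let $s>0$, $s'\ge s+1$, $s+s'\le2D$ and $0<\omega\le\frac12$. The
market $(s,s',\omega)$ has $(\phi_1,\dots,\phi_5)=(2,4,5,3,1)$ and
$m_t=\phi_t\lo-2D-e_t$, where
\[
(e_1,\dots,e_5)=(s'+\omega,\ \ \omega-s,\ \ -s-s',\ \ s'-s,\ \ s+s').
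\]
In the markets used below $s\ge\frac12$, so $|e_t|\le2D$ and
$\Delta\le m_t\le\phi_t\lo$. The payoff from buying object $t$ at $m_t$ is
$\ell_t=2D+\phi_t\xi+e_t$, and $\ell_1,\ell_2>0$ on $\Theta$. If object $k$ is
unsold, its gap is the set on which $\ell_k$ exceeds zero and every later
$\ell_t$.

Now $\ell_1>\ell_5$ means $\xi>s-\omega$, and $\ell_1>\ell_4$ means
$\xi<s+\omega$. The latter implies $\ell_1>\ell_2$ and $\ell_1>\ell_3$. Likewise
$\ell_2>\ell_3$ means $\xi<s'+\omega$, and $\ell_2>\ell_4$ means
$\xi>s'-\omega$, which implies $\ell_2>\ell_5$. So, within $\Theta$, an unsold
first object has gap $(s-\omega,s+\omega)$ and an unsold second object has gap
$(s'-\omega,s'+\omega)$.

\emph{Records.} Every sale consists of a single bid of $\phi_t\lo$, and labels
are random. Assumption~\ref{a1} then holds for all values. A sale has an empty
gap, because $\phi_t\lo+\Delta\ge\phi_t\hi$. Let $O_0$ be the record in which all
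objects sell, and let $O_k$ be the record in which only object $k$ is unsold. By
Theorem~\ref{thm:values}(b), with a suitable choice of winners:
\begin{itemize}
\item $O_0$ is possible for all values;
\item $O_1$ is possible if and only if no value lies in $(s-\omega,s+\omega)$;
\item $O_2$ is possible if and only if at most one value lies in
$(s'-\omega,s'+\omega)$, in which case its holder wins period 1.
\end{itemize}

\emph{Data.} The following market types are equally likely, and $X$ records the
type.
\begin{enumerate}
\item For $j=0,\dots,V$, the market $(j+\frac12,j+\frac32,\frac14)$ always shows
$O_1$. A distribution fits this if and only if it has no mass on
$(j+\frac14,j+\frac34)$.
\item For each vertex $j$, the market $(j,j+1,\frac12)$ shows $O_1$ with
probability $(1-\epsilon)^6$ and $O_0$ otherwise. A distribution fits this if and
only if $\mu_F(A_j)\le\epsilon$.
\item For each edge $i<j$, the market $(i,j,\frac12)$ shows $O_1$ and $O_2$ with
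probability $\frac12$ each. Neither record is possible when one value lies in
$A_i$ and two lie in $A_j$. Fitting this therefore requires
$\mu_F(A_i)\mu_F(A_j)=0$.
\end{enumerate}
Let $x=\lo+\frac12$. For any consistent $F$, type 1 gives
$1-F(x)=\sum_j\mu_F(A_j)$. By types 2 and 3, this sum is at most $\epsilon$ times
the independence number.

Conversely, put mass $\epsilon$ at $\xi=j$ for each $j$ in a largest independent
set, and put the rest at $\xi=0$. This fits types 1 and 2. In a market of type 3,
at most one of the two intervals has mass, and the probability that it contains a
value is at most $6\epsilon\le\frac12$. On that event, use the record that
concerns the other interval. Off that event both records are possible, so they
can be mixed to give probability $\frac12$ each. Choosing the unconstrained
winners uniformly at random reproduces the random labels. The sharp lower bound on
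$F(x)$ is thus one minus $\epsilon$ times the independence number, and the
construction has polynomial size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Intervals with $a<-2$ give the same inequality as $a=-2$. Any other interval can
be enlarged to a listed one without changing $G_X(I)$, and enlarging it can only
increase \eqref{eq:contain}. Conversely, the proof of
Theorem~\ref{thm:sharp}(a) shows that members of $\cF$ satisfy the inequality for
every open interval. So the listed inequalities characterize $\cF$ within
$\cD_0$. It suffices to show that the pass returns their least solution above the
initial $H$, since the proof of Theorem~\ref{thm:sharp}(b)--(d) uses nothing else
about $\cS^\infty H$.

If $F\ge H$ is a solution, then $\Lambda_I(H)\le\Lambda_I(F)\le F(h_I)$. Each
update therefore stays below $F$.

To see that the output is a solution, we show that
\begin{equation}\label{eq:nofeedback}
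H'\le\max\{H,\lambda\}\ \text{ and }\ H'(h_I)\ge\max\{u,\lambda\}
\quad\Longrightarrow\quad\Pi_I(H'(h_I);H')\le\Pi_I(u;H).
\end{equation}
Let $w,v_1,v_2$ be computed from $H$. On the event that defines
$\Pi_I(H'(h_I);H')$, at least $r_I$ of the $U_i$ lie in
$(\max\{u,\lambda\},\max\{w,\lambda\}]$, and hence in $(u,w]$. On that event
$U^{j:n}>\lambda$ for $j\le r_I$. For these $j$, the inequality
$U^{j:n}\le\max\{v_j,\lambda\}$ implies $U^{j:n}\le v_j$. A listed interval has
$r_I=1$ only if $a=-1$ is in the support of $G_X$. In that case $J=\infty$, so
$v_2=0$ for both $H$ and $H'$. The event is thus contained in the one that
defines $\Pi_I(u;H)$, which proves \eqref{eq:nofeedback}.

Consider an update from $H$ to $H'=\max\{H,\lambda\one\{\cdot\ge h\}\}$. Taking
$u=\lambda$ in \eqref{eq:nofeedback} shows that $H'$ satisfies the inequality
just processed. Every earlier inequality has $h_I\ge h$, and taking $u=H(h_I)$
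shows that it continues to hold. By induction, all the inequalities hold at the
end of the pass.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
\emph{Part (i).} By \citet{massart}, the empirical distribution function of $T_z$
i.i.d.\ draws is within $\varepsilon$ of the true one in sup norm with
probability at least $1-2e^{-2T_z\varepsilon^2}$. Condition on the cell counts and
take a union bound over cells. With probability at least $1-\alpha$, we have
$|\hat G_z(I)-G_z(I)|\le2\varepsilon_z$ for all nonempty cells and all $I$. On
that event $\cF\subset\hat\cF$, which gives (i).

\emph{Part (ii).} For $\delta>0$, let $\cF^\delta$ be the set of $F\in\cD_0$ that
satisfy \eqref{eq:system} with $G_X(I)+\delta$ on the right side. Since
$\max_z\varepsilon_z\to0$ in probability, we have
$\cF\subset\hat\cF\subset\cF^\delta$ with probability tending to one. It suffices
to show that the envelopes of $\cF^\delta$ converge to those of $\cF$ as
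$\delta\downarrow0$.

By Lemma~\ref{lem:limit}, if $F_\delta\in\cF^\delta$, then every weak limit point
of $F_\delta$ as $\delta\downarrow0$ lies in $\cF$. The least elements of the sets
$\cF^\delta$ increase as $\delta\downarrow0$ and lie below $F_*$. Their weak limit
lies in $\cF$, so it equals $F_*$. For the upper envelope, let $F_\delta$ maximize
$F(x)$ over $\cF^\delta$. The numbers $F_\delta(x)$ decrease as
$\delta\downarrow0$, and any weak limit point $F$ satisfies
$F^*(x)\le\lim_{\delta\downarrow0}F_\delta(x)\le F(x)\le F^*(x)$.
\end{proof}

\end{document}
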